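# Rigidity of the condensed density and the complex exponentials approximation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pencils of square Hankel matrices built from $n$ samples of a signal in complex Gaussian white noise are considered. It is proved that, at every positive noise level, the condensed density of their generalized eigenvalues determines the signal divided by the noise level, up to one unimodular factor. The proof gives an inversion formula. Along each ray the density continues analytically towards the complex radius $e^{i\pi/n}$, and its exponential growth there reveals a product of two Fourier values of the signal. The inversion is Lipschitz stable, uniformly as the signal-to-noise ratio tends to zero. Consequently a kernel estimate of any fixed bandwidth recovers the signal at the optimal rate in the number of replications.

## Introduction

The complex exponentials approximation problem asks for the order $p^*$, the distinct nodes $\xi_j$ and the nonzero amplitudes $c_j$ of a signal
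$$s_k=\sum_{j=1}^{p^*}c_j\xi_j^k$$
from $n=2p\ge 2p^*$ observations
$$\mathbf d_k=s_k+\sigma\boldsymbol\nu_k,\qquad k=0,\dots,n-1 .$$
Random quantities are written in bold, and the $\boldsymbol\nu_k$ are independent with density $\pi^{-1}e^{-|x|^2}$ on $\mathbb C$. Form the Hankel matrices
$$\mathbf U_0=(\mathbf d_{j+k})_{j,k=0}^{p-1},\qquad \mathbf U_1=(\mathbf d_{j+k+1})_{j,k=0}^{p-1}.$$
The generalized eigenvalues are the $p$ roots of $\det(\mathbf U_1-z\mathbf U_0)$. The *condensed density* $h_n(z,\sigma)$ is the density of one of them chosen at random.

Barone [1] treats $\sigma^2$ as a time and describes the evolution of $h_n$ by an approximate diffusion, on which he bases a kernel estimator. When $p=p^*$ the evolution starts from equal atoms at the nodes, which carry no trace of the amplitudes. It ends at a circularly symmetric density, which carries no trace of the signal. At intermediate times the nodes are estimated by the relative maxima of $h_n$.

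This raises the question of what has actually been lost at a finite time. *Can two different signals have the same condensed density?* Multiplying the data by a constant leaves the eigenvalues unchanged, so $h_n$ can at best determine $s/\sigma$ up to a unimodular factor. We prove that it always does. Thus one marginal of the eigenvalues, restricted to any small disk, determines $p^*$, all the nodes, all the ratios $|c_j|/\sigma$ and all the relative phases. No separation of the nodes and no lower bound on the signal-to-noise ratio (SNR) is needed.

For $n=2$ uniqueness can be read from the explicit density in [1, Lemma 1.3], whose low-SNR expansion is used in [4]. For $n\ge4$, integral representations, limits and approximations are given in [1, 2, 3], but we know of no uniqueness result. The closest theorem is Calabi's rigidity [7], in the form given by Sodin [10]: the mean distribution of the zeros of a centered Gaussian analytic function determines their joint law. Its proof complexifies the explicit potential $\log K(z,z)$, where $K$ is the covariance kernel.

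We borrow the idea of complexifying. However, $\det(\mathbf U_1-z\mathbf U_0)$ has degree $p$ in dependent noncentral Gaussian variables, and no comparable closed form is available. We write its potential as a superposition of Gaussian potentials and isolate one of them through a singularity.

Section 1 gives this representation, and Section 2 the singularity and the inversion formula. Uniqueness is proved in Section 3. Section 4 treats stability and estimation, and Section 5 returns to the diffusion. The longer proofs are collected in the Appendix.

## 1. The logarithmic potential of the condensed density

From now on $n\ge4$, $N=n-1$ and $m=p-1$. The signal $s$ is any vector of $\mathbb C^n$. We write $h_s$ for the condensed density when $\sigma=1$, so that $h_n(\cdot,\sigma)=h_{s/\sigma}$.

For $y=(y_0,\dots,y_{2m})\in\mathbb C^N$ let $f(y)=\log|\det(y_{j+k})_{j,k=0}^m|^2$. Since $\Delta\log|z-\xi|^2=4\pi\delta_\xi$,
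$$h_s=\frac1{4\pi p}\Delta u_s,\qquad u_s(z)=Ef(\mathbf y),\qquad \mathbf y_k=\mathbf d_{k+1}-z\mathbf d_k. \tag{1.1}$$
The covariance of $\mathbf y$ is nonsingular for every $z$. Hence $u_s(z)$ and $h_s(z)$ are real analytic in $(s,z)$.

Let $\mathbb S$ be the unit sphere of $\mathbb C^N$, let $\eta\cdot y=\sum\eta_ky_k$, and let
$$\operatorname{Ein}(Z)=\int_0^1\frac{1-e^{-Zx}}{x}\,dx=\sum_{k\ge1}\frac{(-1)^{k-1}Z^k}{k\,k!}.$$
The first lemma uses only the logarithmic homogeneity of $f$, by a Fourier device familiar in convex geometry [9].

**Lemma 1.1.** *There are a constant $c_0$ and a distribution $\mu$ on $\mathbb S$, invariant under multiplication by unimodular scalars, with the following property. If $\mathbf y$ is a circular complex Gaussian vector with mean $b$ and nonsingular covariance, and $v(\eta)=E|\eta\cdot(\mathbf y-b)|^2$, then*
$$Ef(\mathbf y)=c_0+\Big\langle\mu,\ \log v+\operatorname{Ein}\big(|\eta\cdot b|^2/v\big)\Big\rangle .$$

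The Hankel structure allows us to compute $\mu$ on a dense open set. Identify $\eta$ with the polynomial $\eta(x)=\sum\eta_kx^k$, and let $\mathcal O$ be the set of those $\eta$ having $2m$ distinct roots. For a set $I=\{\alpha_1,\dots,\alpha_m\}$ of $m$ of these roots put
$$W_I(\eta)=\operatorname*{Res}_{\zeta_1=\alpha_1}\cdots\operatorname*{Res}_{\zeta_m=\alpha_m}\frac{V(\zeta)^4}{\prod_j\eta(\zeta_j)^2},\qquad V(\zeta)=\prod_{j<k}(\zeta_j-\zeta_k).$$

**Lemma 1.2.** *On $\mathbb S\cap\mathcal O$, the distribution $\mu$ has the real analytic density*
$$\frac{(-1)^m}{2\pi^N|\eta_{2m}|^2}\sum_I|W_I(\eta)|^2$$
*with respect to surface measure.*

For example, when $n=4$ this density is $-4\pi^{-3}|\eta_1^2-4\eta_0\eta_2|^{-3}$.

Let $J$ be the $N\times N$ matrix with ones on the two diagonals adjacent to the main one and zeros elsewhere. Its largest eigenvalue $2\cos(\pi/n)$ is simple, with unit eigenvector $\eta^0_k=\sqrt{2/n}\,\sin((k+1)\pi/n)$. As a polynomial,
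$$\eta^0(x)=\kappa\,\frac{x^n+1}{(x-\tau)(x-\bar\tau)},\qquad \tau=e^{i\pi/n},\qquad \kappa=\sqrt{2/n}\,\sin\frac\pi n . \tag{1.2}$$
In particular $\eta^0\in\mathcal O$.

**Lemma 1.3.** *The density of $\mu$ does not vanish at $\eta^0$.*

We now pass to polar coordinates $z=re^{i\theta}$. Define
$$\varepsilon=r+r^{-1}-2\cos\frac\pi n,\qquad \Omega=\{r\in\mathbb C\setminus\{0\}:\ \varepsilon\notin(-\infty,0]\}.$$
The domain $\Omega$ is the plane cut along $(-\infty,0]$ and along the arc of the unit circle from $\tau$ to $\bar\tau$ through $-1$. Put $\hat s(\theta)=\sum_k s_ke^{-ik\theta}$ and
$$Q_s(\theta)=\kappa^2\tau\ \hat s\Big(\theta-\frac\pi n\Big)\,\overline{\hat s\Big(\theta+\frac\pi n\Big)} . \tag{1.3}$$

**Corollary 1.4.** *Let $v=r+r^{-1}-\eta^HJ\eta$ and*
$$\Phi=\frac1r\Big(\sum_{k=0}^{N-1}\eta_ke^{-ik\theta}(s_{k+1}e^{-i\theta}-rs_k)\Big)\Big(\sum_{k=0}^{N-1}\bar\eta_ke^{ik\theta}(\bar s_{k+1}e^{i\theta}-r\bar s_k)\Big).$$
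*Then*
$$u_s(re^{i\theta})=c_0+p\log r+\big\langle\mu,\ \log v+\operatorname{Ein}(\Phi/v)\big\rangle. \tag{1.4}$$
*The right side is holomorphic in $r\in\Omega$ and extends to an entire function of the parameters $w=(\theta,\Re s,\Im s)$. At $\eta=\eta^0$, $r=\tau$ we have $\Phi=Q_s(\theta)$.*

## 2. The singularity at a complex radius

The variable $\varepsilon$ is a local coordinate at $r=\tau$, in which $\Omega$ becomes a slit disk:
$$\varepsilon=\rho e^{i\phi},\qquad \rho>0\text{ small},\qquad |\phi|<\pi .$$
Let $\tilde u(\varepsilon,w)$ and $\tilde h(\varepsilon,w)$ be the continuations of $u_s(re^{i\theta})$ and $h_s(re^{i\theta})$ to this slit disk. Let $Q=Q(w)$ be the entire extension of $Q_s(\theta)$, and put $a=-Qe^{-i\phi}$.

As $\rho\downarrow0$, the variance $v$ tends to zero only on the multiples of $\eta^0$. Laplace's method at this point gives the following.

**Lemma 2.1.** *For small $\rho$, uniformly for $w$ in compact sets and $|\phi|<\pi$,*
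$$|\tilde u|\le\exp\big(\rho^{-1}\max\{0,\Re a\}+C\rho^{-1/2}\big).$$
*Moreover, uniformly on compact sets of pairs $(w,\phi)$ with $\Re a>0$,*
$$\tilde u=K(w)\,\varepsilon^{2n-3}e^{-Q/\varepsilon}(1+o(1)),$$
*where $K$ is holomorphic and has no zeros on $\{Q\neq0\}$.*

**Theorem 2.2 (inversion formula).** *For every $s\in\mathbb C^n$, every real $\theta$ and every $|\phi|<\pi$,*
$$\lim_{\rho\downarrow0}\ \rho\,\log^+|\tilde h(\rho e^{i\phi},w)|=\max\big\{0,\,-\Re\big(e^{-i\phi}Q_s(\theta)\big)\big\}. \tag{2.1}$$
*When the right side is positive, there is $K'\ne0$ such that*
$$\tilde h\sim K'\varepsilon^{2n-7}e^{-Q/\varepsilon},\qquad \varepsilon\,\frac{\nabla_w\tilde h}{\tilde h}\longrightarrow-\nabla_wQ . \tag{2.2}$$

As $\phi$ varies, (2.1) determines the complex number $Q_s(\theta)$. This number is therefore fixed by the values of $h_s$ on any segment of the ray $\arg z=\theta$.

To treat vanishing SNR we also need the first term of the expansion in $s$. Both $\Phi$ and $Q_s$ are linear in $ss^H$. Denote their linear extensions to Hermitian matrices $X$ by $\Phi[X]$ and $Q[X]$. By (1.4),
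$$u_s=u_0+\ell[ss^H]+O(|s|^4),\qquad \ell[X]=\langle\mu,\Phi[X]/v\rangle .$$
In this term the same information is carried by a logarithmic branch point.

**Lemma 2.3.** *If $\Delta\ell[X]=0$ on $\mathbb C$, then $Q[X]\equiv0$.*

## 3. The uniqueness theorem

It remains to recover $s$ from $Q_s$. The periodogram $|\hat s|^2$ would not suffice, but the shift by $2\pi/n$ in (1.3) removes its ambiguities. Bodmann and Hammen [6] recover a polynomial from measurements equivalent to this shifted product together with the periodogram. Here only the shifted product is available.

**Lemma 3.1.** *If $Q_s\equiv Q_{s'}$, then $s'=e^{i\alpha}s$ for some real $\alpha$.*

*Proof.* Since $Q_s\equiv0$ only for $s=0$, we may assume that both vectors are nonzero. The rational function $F(x)=\sum s_kx^k/\sum s'_kx^k$ has degree at most $2p-1$. With $q=\tau^2$, the hypothesis says that $F(qx)\overline{F(x)}=1$ on the unit circle. Using this identity twice gives $F(q^2x)=F(x)$.

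As $q^2$ is a primitive $p$-th root of unity, $F(x)=G(x^p)$ with $G$ rational of degree at most one. As $q^p=-1$,
$$G(-y)\,\overline{G(1/\bar y)}=1$$
on the circle, and hence on the Riemann sphere.

If $G$ had degree one, we could choose $y$ with $G(-y)=1$. Then $G(1/\bar y)=1$, and injectivity would give $-y=1/\bar y$, which has no solution. So $G$ is a constant, of modulus one. ∎

Call two signals *equivalent* if they differ by a unimodular factor.

**Theorem 3.2.**

1. *Let $s,s'\in\mathbb C^n$ and $\sigma,\sigma'>0$. Suppose that the condensed densities for $(s,\sigma)$ and $(s',\sigma')$ agree on a set of positive area, or on $2n-1$ segments lying on distinct rays from the origin. Then $s/\sigma$ and $s'/\sigma'$ are equivalent.*
2. *The densities $h_s$ of pairwise inequivalent signals are linearly independent on every set of positive area.*

*Proof.* Rescale so that $\sigma=\sigma'=1$. By real analyticity, a linear relation between densities on a set of positive area holds everywhere.

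In part 1, Theorem 2.2 gives $Q_s(\theta)=Q_{s'}(\theta)$ at $2n-1$ distinct angles. Both sides are trigonometric polynomials of degree at most $n-1$, so they coincide, and Lemma 3.1 applies.

In part 2, consider a finite linear relation with all coefficients nonzero. It has at least two terms. By Lemma 3.1 there is an angle $\theta$ at which the numbers $Q_s(\theta)$ of the signals involved are distinct. Choose $|\phi|<\pi$ so that the numbers $-\Re(e^{-i\phi}Q_s(\theta))$ are distinct and the largest is positive. By (2.1), one term of the continued relation grows exponentially faster than all the others, which is impossible. ∎

A vector of $\mathbb C^n$ has at most one representation as a sum of at most $p$ exponentials, because Vandermonde matrices with distinct nodes are nonsingular. Part 1 therefore gives the claim of the Introduction: *the condensed density determines $p^*$, the nodes $\xi_j$, and the numbers $c_j/\sigma$ up to a common phase.* By part 2, if eigenvalues from finitely many inequivalent signals are pooled without labels, each signal and its proportion are still determined.

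**Remark.** The Hankel structure of the noise is essential. Suppose instead that each of the $2p^2$ matrix entries received its own independent standard Gaussian error. Left multiplication by a unitary matrix would preserve both the eigenvalues and the law of the noise. For $\xi_1=1$ and $\xi_2=e^{2\pi i/p}$ the vectors $(\xi_j^k)_{k<p}$ are orthogonal, so such a multiplication can rotate $c_2$ while fixing $c_1$. The relative phase would then be lost.

## 4. The stability estimate and the kernel estimator

Equivalence classes of signals correspond to the matrices $ss^H$, which we compare in the Frobenius norm. Fix $B>0$, a set $A\subset\mathbb C$ of positive area, and a Gaussian kernel $k$ of any bandwidth. Let $\|g\|_*$ denote either $\|g\|_{L^1(A)}$ or $\|k*g\|_{L^2(A)}$.

**Theorem 4.1.** *There are positive constants $c,C$, depending only on $n,B,A,k$, such that for all $|s|,|s'|\le B$*
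$$c\,\|ss^H-s's'^H\|\ \le\ \|h_s-h_{s'}\|_*\ \le\ C\,\|ss^H-s's'^H\| .$$

The estimate includes arbitrarily weak signals and arbitrarily close nodes.

Suppose, as in [1], that $R$ independent replications are available, with generalized eigenvalues $\boldsymbol\xi_j^{(l)}$. Form the kernel estimate
$$\mathbf h(z)=\frac1{Rp}\sum_{l=1}^R\sum_{j=1}^pk\big(z-\boldsymbol\xi_j^{(l)}\big).$$
Let $\mathbf b$ be a measurable minimizer of $\|\mathbf h-k*h_b\|_{L^2(A)}$ over $|b|\le B$, and put $\mathbf X=\mathbf b\mathbf b^H$. Neither $\sigma$ nor $p^*$ is used.

**Corollary 4.2.** *There is $C'$, independent of $R$, such that*
$$\sup_{|s|\le B\sigma}E\,\big\|\mathbf X-ss^H/\sigma^2\big\|^2\le\frac{C'}R .$$
*Every estimator based on the eigenvalues has maximal risk at least $\min\{B^4,1/4\}/(16R)$. This lower bound holds even for estimators that see all the data, when each replication is multiplied by an independent, unobserved, uniformly distributed phase.*

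At low SNR, a number of replications of order $(\sigma/|s|)^4$ thus suffices to recover $ss^H/\sigma^2$ with a prescribed relative error. The proof also shows that, with a number of smaller order, the eigenvalues cannot even detect the signal. If the raw replications share a common phase, averaging them is more efficient at low SNR.

The constant $c$ comes from a compactness argument. We make no claim about its dependence on $n$ or about the cost of the minimization.

## 5. The dependence on the noise level

By Theorem 3.2, the condensed density at one positive noise level determines it at every multiple of that level. One might expect this to reflect backward uniqueness for a single diffusion acting on all condensed densities. It does not.

**Proposition 5.1.** *Let $0<\lambda<1$. The map $h_s\mapsto h_{\lambda s}$, which divides the noise level by $\lambda$, extends to a linear bijection of the span of the condensed densities. This bijection is unbounded for the $L^1$ norm.*

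Transition operators of diffusions are $L^1$ contractions. Hence no diffusion with coefficients independent of the signal carries all condensed densities from one positive noise level to another. This is consistent with [1], where the diffusion coefficient depends on $s$.

## Appendix

### Proof of Lemma 1.1

For a Schwartz function $\varphi$ on $\mathbb C^N$ let $\mathcal F\varphi(\eta)=\int\varphi(y)e^{2i\Re(\eta\cdot y)}dy$. Define a tempered distribution by $\langle T,\mathcal F\varphi\rangle=-\int f\varphi$. Since $f(cy)=f(y)+p\log|c|^2$,
$$\langle T,\psi(c\,\cdot)\rangle=\langle T,\psi\rangle\qquad\text{for } c\in\mathbb C\setminus\{0\}\text{ and }\psi(0)=0 .$$
Write the points of $\mathbb C^N\setminus\{0\}$ as $\sqrt t\,\eta$ with $\eta\in\mathbb S$. On this set $T$ is invariant under translations of $\log t$. Therefore
$$\langle T,\psi\rangle=\Big\langle\mu,\int_0^\infty\psi(\sqrt t\,\eta)\frac{dt}t\Big\rangle \tag{A.1}$$
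for a unique distribution $\mu$ on $\mathbb S$, which is invariant under unimodular scalars. By continuity, (A.1) holds for all Schwartz functions vanishing near $0$.

It also holds if merely $\psi(0)=0$. Indeed, let $\chi$ be a radial cutoff equal to one near $0$. Each side of (A.1) takes the same value on $\psi\,\chi(\cdot/\delta)$ as on $\psi(\delta\,\cdot)\chi$, and this value tends to zero as $\delta\downarrow0$.

Take $\psi(\eta)=e^{-|\eta|^2}-e^{-v(\eta)+2i\Re(\eta\cdot b)}$. The left side of (A.1) is $Ef(\mathbf y)-c_0$, where $c_0$ is the mean of $f$ under the standard Gaussian law. After averaging over unimodular multiples of $\eta$, the inner integral on the right is
$$\int_0^\infty\Big(e^{-t}-e^{-tv}\sum_{k\ge0}\frac{(-t|\eta\cdot b|^2)^k}{k!^2}\Big)\frac{dt}t=\log v+\operatorname{Ein}(|\eta\cdot b|^2/v).\qquad∎$$

### Proof of Lemma 1.2

For almost every $y'=(y_0,\dots,y_{2m-1})$, Prony's equations $y_k=\sum_{j=1}^m\gamma_j\zeta_j^k$, $k<2m$, have a solution which is unique up to order. Their complex Jacobian is $\pm V(\zeta)^4\prod\gamma_j$, as in [1, Section 1].

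For almost every $y'$ the Hankel determinant has degree one in $y_{2m}$. It vanishes at $y_{2m}=\sum\gamma_j\zeta_j^{2m}$, since the matrix then has rank at most $m$. Let $y(\gamma,\zeta)\in\mathbb C^N$ be the resulting vector.

Take $\psi=\mathcal F\varphi\in C_c^\infty(\mathcal O)$. Using $\partial\bar\partial\log|x|^2=\pi\delta$ in the last variable gives the absolutely convergent integral
$$\langle T,|\eta_{2m}|^2\psi\rangle=\int f\,\partial_{y_{2m}}\bar\partial_{y_{2m}}\varphi=\frac\pi{m!}\int\varphi(y(\gamma,\zeta))\,|V(\zeta)|^8\prod_j|\gamma_j|^2\,d\gamma\,d\zeta .$$
By Fourier inversion,
$$\varphi(y(\gamma,\zeta))=\pi^{-2N}\int\psi(\eta)e^{-2i\Re\sum_j\gamma_j\eta(\zeta_j)}d\eta .$$
For distinct $\zeta_j$, the linear map $\eta\mapsto(\eta(\zeta_j))_j$ is onto. Integration in $\gamma$ therefore gives
$$\langle T,|\eta_{2m}|^2\psi\rangle=\frac{(-1)^m}{\pi^Nm!}\int_{V\ne0}|V(\zeta)|^8\int\psi(\eta)\prod_j(\partial\bar\partial\delta)(\eta(\zeta_j))\,d\eta\,d\zeta .$$

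The inner integral vanishes unless the $\zeta_j$ are distinct roots of some $\eta\in\operatorname{supp}\psi$. Thus $\zeta$ is confined to a compact subset of $\{V\ne0\}$. Near its zero set, the map $(\eta(\zeta_j))_j$ is also a submersion in $\zeta$, because the roots are simple. We may therefore reverse the order of integration, as is seen by mollifying $\delta$.

Near a tuple of distinct roots forming a set $I$, use the coordinates $x_j=\eta(\zeta_j)$. The contribution of this tuple to the $\zeta$ integral is
$$\Big|\partial_{x_1}\cdots\partial_{x_m}\frac{V(\zeta)^4}{\prod_j\eta'(\zeta_j)}\Big|^2_{x=0}=|W_I(\eta)|^2 .$$
Each $I$ occurs in $m!$ orders. Hence $T=(-1)^m\pi^{-N}|\eta_{2m}|^{-2}\sum_I|W_I|^2$ on $\mathcal O$.

This function is homogeneous of degree $-2N$, and Lebesgue measure is $\frac12t^{N-1}dt$ times surface measure. Comparison with (A.1) gives the stated density. It is real analytic because simple roots depend holomorphically on $\eta$. ∎

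### Proof of Lemma 1.3

By Lemma 1.2 it suffices to find one nonzero residue. Write $x^n+1=(x^p-i)(x^p+i)$ and note that $\tau^p=i$. Let $I=\{\alpha_1,\dots,\alpha_m\}$ consist of the roots of $x^p-i$ other than $\tau$. Then $W_I(\eta^0)=\partial_1\cdots\partial_mG(\alpha)$, where
$$G(\zeta)=V(\zeta)^4\prod_j\Big(\frac{\zeta_j-\alpha_j}{\eta^0(\zeta_j)}\Big)^2,\qquad G(\alpha)\ne0 .$$

The sum of $\alpha_j/(\alpha_j-\beta)$ over the roots $\beta\ne\alpha_j$ of $x^p-i$ equals $(p-1)/2$. Over the roots of $x^p+i$ it equals $p/2$. Hence, at $\zeta=\alpha$,
$$\alpha_j\partial_j\log G=2\Big(\frac{p-1}2-\frac{\alpha_j}{\alpha_j-\tau}\Big)-2\Big(\frac p2-\frac{\alpha_j}{\alpha_j-\bar\tau}\Big).$$
It follows that
$$b_j:=-i\alpha_j\partial_j\log G=i+\frac{2\sin(\pi/n)}{\cos(\pi/n)-\Re\alpha_j}$$
has positive real part. For $j\ne k$ we also have
$$b_{jk}:=-\alpha_j\alpha_k\,\partial_j\partial_k\log G=\frac4{|\alpha_j-\alpha_k|^2}>0 .$$

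For $P\subset\{1,\dots,m\}$ let $Z_P=G(\alpha)^{-1}\big[\prod_{j\in P}(-i\alpha_j\partial_j)\,G\big](\alpha)$, so that $Z_\emptyset=1$. Derivatives of $\log G$ in three distinct variables vanish. Leibniz's rule therefore gives, for $j\in P$,
$$Z_P=b_jZ_{P\setminus j}+\sum_{k\in P\setminus j}b_{jk}Z_{P\setminus\{j,k\}} .$$

This is the monomer-dimer recursion, and we conclude by the argument of Heilmann and Lieb [8]. We claim that $Z_P\ne0$ and $\Re(Z_P/Z_{P\setminus j})>0$ for all $j\in P$. Assume this for smaller sets and divide the recursion by $Z_{P\setminus j}$. Every term on the right then has positive real part, which proves the claim. Taking $P=\{1,\dots,m\}$ gives $W_I(\eta^0)\neq0$. ∎

### Proof of Corollary 1.4

Put $\mathbf y'_k=r^{-1/2}e^{-i(k+1)\theta}\mathbf y_k$. The phases multiply the Hankel matrix by diagonal unitary matrices, so $f(\mathbf y)=p\log r+f(\mathbf y')$. The covariance of $\mathbf y'$ is $(r+r^{-1})I-J$, and $|\eta\cdot E\mathbf y'|^2=\Phi$. Lemma 1.1 now gives (1.4).

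For $r\in\Omega$, the function $v$ avoids $(-\infty,0]$ on $\mathbb S$. The test function in (1.4) is thus holomorphic in $(r,w)$ with values in $C^\infty(\mathbb S)$.

Finally, (1.2) gives $(x-\tau)\eta^0(x)=-\kappa\tau\sum_{k<n}\tau^kx^k$. At $(\eta^0,\tau)$ the two sums in $\Phi$ are therefore $-\kappa\tau\,\hat s(\theta-\pi/n)$ and $-\kappa\tau\,\overline{\hat s(\theta+\pi/n)}$. ∎

### Proof of Lemma 2.1

*Localization.* Let $M=n-2$. Complete $\eta^0$ to a real orthonormal basis $\eta^0,\dots,\eta^M$ of eigenvectors of $J$. Write the other eigenvalues as $2\cos(\pi/n)-l_j$, with $l_j>0$. Up to a unimodular factor, the points of $\mathbb S$ near $\eta^0$ are
$$\eta(x)=\Big(1-\sum_j|x_j|^2/l_j\Big)^{1/2}\eta^0+\sum_{j=1}^M l_j^{-1/2}x_j\eta^j,\qquad x\in\mathbb C^M .$$
In these coordinates $v=\varepsilon+|x|^2$. By Lemmas 1.2 and 1.3, integrating out the unimodular factor turns $\mu$ into $\omega(x)\,dx$, with $\omega$ real analytic and $\omega(0)\neq0$.

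Replace $\bar x$ by an independent variable $x'$. Choose $\delta>0$ so small that $\omega$ and $\Phi$ are holomorphic for $|x|^2,|x'|^2<3\delta$ and $|\varepsilon|<\delta$, for all $w$.

After removing its restriction to $|x|^2\le\delta$, the rest of $\mu$ is supported where $v-\varepsilon\ge\delta$. It contributes to (1.4) a function holomorphic at $\varepsilon=0$. The local integral of $\log v$ is bounded. Hence
$$\tilde u=O(1)+\frac{\pi^M}{(M-1)!}\int_0^\delta t^{M-1}\int\omega\operatorname{Ein}(Z)\,d\vartheta\,dt,\qquad Z=\frac\Phi{\varepsilon+t}. \tag{A.2}$$
Here $d\vartheta$ is the uniform probability on the unit sphere of $\mathbb C^M$, and $\omega,\Phi$ are evaluated at $(x,x')=\sqrt t\,(\vartheta,\bar\vartheta)$. The inner integral is even in $\sqrt t$. It is therefore holomorphic for $|t|<2\delta$, $t\ne-\varepsilon$.

*Change of path.* Let $\rho<\delta/4$. The variable $v=\varepsilon+t$ runs inside the simply connected slit disk $\{|v|<3\delta/2\}\setminus(-\infty,0]$. Deform its path so that it goes radially from $\varepsilon$ to $\delta e^{i\phi}$, then along $|v|=\delta$ to $\delta$, and then straight to $\delta+\varepsilon$. The last two pieces contribute $O(1)$.

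On the first piece $t=\varepsilon y$ with $0\le y\le\delta/\rho-1$. Taylor's formula gives
$$\Phi=Q+\Phi_1\varepsilon+\beta\cdot x+\beta'\cdot x'+O(|t|+\rho^2),$$
with coefficients entire in $w$. Consequently
$$-Z=\frac a{\rho(1+y)}+O\Big(\frac{1+\sqrt{y/\rho}}{1+y}\Big). \tag{A.3}$$
The error is $O(\rho^{-1/2})$. The inequality $|\operatorname{Ein}Z|\le|Z|\max\{1,e^{-\Re Z}\}$ now proves the upper bound of the lemma.

*Leading term.* Suppose $\Re a>0$ and put $Y=y/(\rho(1+y))$. By (A.3),
$$\Re(-Z-a/\rho)\le-Y\,\Re a+C(1+\sqrt Y)\le C_1-\tfrac12Y\,\Re a . \tag{A.4}$$
For $y\ge1$ we have $Y\ge1/(2\rho)$. This part of the integral is at most a power of $1/\rho$ times $e^{3\Re a/(4\rho)}$, which is negligible.

For $y\le1$, $Z$ tends to infinity in a closed subsector of the left half plane. Hence $\operatorname{Ein}Z=Z^{-1}e^{-Z}(1+o(1))$ uniformly, and $Z^{-1}=O(\rho)$.

Introduce $\zeta=\sqrt{y/\rho}\;\vartheta\in\mathbb C^M$. Then $(x,x')=\rho e^{i\phi/2}(\zeta,\bar\zeta)$, and the measure in (A.2), including its constant, becomes $(\rho^2e^{i\phi})^Md\zeta$. Locally uniformly in $\zeta$, we have $\varepsilon Z\to Q$ and
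$$-Z-a/\rho\ \longrightarrow\ -a|\zeta|^2-\Phi_1-e^{-i\phi/2}(\beta\cdot\zeta+\beta'\cdot\bar\zeta).$$
Since $Y\ge|\zeta|^2/2$ in this range, (A.4) supplies a Gaussian majorant. The integral over $\mathbb C^M$ of the exponential of the limit is $(\pi/a)^Me^{-\Phi_1-\beta\cdot\beta'/Q}$. As $M$ is even, dominated convergence gives
$$\tilde u=\frac{\pi^M\omega(0)}{Q^{M+1}}\,e^{-\Phi_1-\beta\cdot\beta'/Q}\ \varepsilon^{2M+1}e^{-Q/\varepsilon}(1+o(1)).$$
All the estimates are uniform on the stated compact sets, and $2M+1=2n-3$. ∎

### Proof of Theorem 2.2

By (1.1) and analytic continuation,
$$4\pi p\,\tilde h=(\partial_r^2+r^{-1}\partial_r+r^{-2}\partial_\theta^2)\,\tilde u . \tag{A.5}$$
Fix $(w,\phi)$ and consider the points $(\varepsilon+\varepsilon^2x,\ w+\varepsilon y)$, with complex $x,y$ of norm at most one. For small $\rho$ they lie in the domain of $\tilde u$, and $Q/\varepsilon$ varies over them by $O(1)$. Cauchy's estimates and the first part of Lemma 2.1 give the upper bound in (2.1). This settles the case $\Re a\le0$.

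If $\Re a>0$, the second part of the lemma gives, uniformly in $x$ and $y$,
$$\frac{\tilde u(\varepsilon+\varepsilon^2x,\ w+\varepsilon y)}{\tilde u(\varepsilon,w)}\longrightarrow\exp(Qx-y\cdot\nabla_wQ).$$
All derivatives at $x=0$, $y=0$ converge as well. The dominant term of (A.5) is thus the one containing $\partial_\varepsilon^2$, and the same holds after differentiation in $w$:
$$\frac{\varepsilon^4\tilde h}{\tilde u}\to\frac{(1-\tau^{-2})^2Q^2}{4\pi p},\qquad \frac{\varepsilon^5\nabla_w\tilde h}{\tilde u}\to-\frac{(1-\tau^{-2})^2Q^2}{4\pi p}\,\nabla_wQ .$$
This proves (2.2) and the remaining case of (2.1). ∎

### Proof of Lemma 2.3

For $r>0$ we have $rv\ge(1-\cos(\pi/n))(1+r^2)$, while $r\Phi[X]$ is a polynomial of degree at most two in $r$. So $\Phi[X]/v$ is bounded in $C^\infty(\mathbb S)$, uniformly in $z$. Thus $\ell[X]$ is a bounded harmonic function, hence a constant.

Fix $\theta$ and localize as in (A.2). Up to a function holomorphic at $\varepsilon=0$, the continuation of $\ell[X]$ equals
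$$\int_0^\delta\frac{t^{M-1}b(t,\varepsilon)}{\varepsilon+t}\,dt,\qquad b(0,0)=\frac{\pi^M\omega(0)}{(M-1)!}\,Q[X](\theta),$$
with $b$ holomorphic. Subtracting from the numerator its value at $t=-\varepsilon$ shows that this integral is
$$-(-\varepsilon)^{M-1}b(-\varepsilon,\varepsilon)\log\varepsilon$$
plus a holomorphic function. A constant has no jump across the slit, so $b(-\varepsilon,\varepsilon)\equiv0$. Since $\omega(0)\ne0$, we get $Q[X](\theta)=0$. ∎

### Proof of Theorem 4.1

For Hermitian $X$ put
$$g_X(d)=\pi^{-n}e^{-|d|^2-\operatorname{tr}X}\sum_{j\ge0}\frac{(d^HXd)^j}{j!^2},\qquad d\in\mathbb C^n .$$
The series is bounded by $e^{2\|X\|^{1/2}|d|}$, even for arbitrary complex matrices $X$. So $X\mapsto g_X$ is analytic with values in $L^1$. For $X=ss^H$, it is the density of $s+\boldsymbol\nu$ multiplied by an independent uniform phase.

Choosing one generalized eigenvalue at random defines a linear contraction $L^1(\mathbb C^n)\to L^1(\mathbb C)$. The images are absolutely continuous because the image $h_0$ of the positive density $g_0$ is. Let $\mathcal H(X)$ be the image of $g_X$. Then $\mathcal H$ is continuously differentiable and $\mathcal H(ss^H)=h_s$. This gives the upper bound.

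For the lower bound we use a compactness argument of the kind customary in phase retrieval (cf. [5]). Note that $\|g\|_*=0$ forces $g=0$ when $g$ is integrable and real analytic.

Suppose the bound fails along pairs $X_l\ne X_l'$, each of the form $bb^H$ with $|b|\le B$. Passing to a subsequence, assume that both sequences converge and that
$$\frac{X_l-X'_l}{\|X_l-X'_l\|}\to Y .$$
By Theorem 3.2 the two limits are the same matrix $X=ss^H$. Continuous differentiability then gives $\|D\mathcal H(X)Y\|_*=0$.

The matrix $Y$ has norm one, at most one positive eigenvalue and at most one negative eigenvalue. Hence $Y=bb^H-b'b'^H$ for inequivalent vectors $b,b'$, and Lemma 3.1 gives $Q[Y]\not\equiv0$.

If $s=0$, then $D\mathcal H(0)Y=\Delta\ell[Y]/(4\pi p)$, by Taylor expansion for rank-one matrices and linearity. This real analytic function must vanish, contradicting Lemma 2.3.

If $s\ne0$, then $Y$ is tangent at $X$ to the smooth manifold of positive semidefinite matrices of rank one. So $Y=s\dot s^H+\dot ss^H$ for some vector $\dot s$. The function $D\mathcal H(X)Y$ is the derivative of $h_s$ in the direction $\dot s$. It is real analytic and must vanish identically. The derivative of $Q_s$ in the same direction is $Q[Y]$. Choose $\theta$ with $Q_s(\theta)\,Q[Y](\theta)\ne0$, and then $\phi$ with $\Re a>0$. The second relation in (2.2) gives $Q[Y](\theta)=0$, a contradiction. ∎

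### Proof of Corollary 4.2

Rescale so that $\sigma=1$. The estimate $\mathbf h$ is an average of $R$ independent functions with mean $k*h_s$ and $L^2$ norm at most $\|k\|_2$. Hence $E\|\mathbf h-k*h_s\|_2^2\le\|k\|_2^2/R$. By Theorem 4.1 and the definition of $\mathbf b$,
$$c\,\|\mathbf X-ss^H\|\le\|k*(h_{\mathbf b}-h_s)\|_{L^2(A)}\le2\|\mathbf h-k*h_s\|_2 .$$
This proves the upper bound.

A replication with a random phase has density $g_{ss^H}$ and determines the eigenvalues. A Gaussian integration gives
$$\int\frac{g_{ss^H}^2}{g_0}=\frac1{2\pi}\int_0^{2\pi}e^{2|s|^2\cos\alpha}d\alpha\le e^{|s|^4}.$$
For $R$ replications, the total variation distance between the laws under $s$ and under $0$ is therefore at most $\frac12(e^{R|s|^4}-1)^{1/2}$.

Take $|s|^2=\min\{B^2,1/2\}/\sqrt R$, so that this distance is less than $1/2$. Since $\|ss^H\|=|s|^2$, under one of the two laws any estimator errs by at least $|s|^2/2$ with probability at least $1/4$. Its maximal risk is at least $|s|^4/16$. ∎

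### Proof of Proposition 5.1

By Theorem 3.2 the map permutes a basis of the span, so it extends to a linear bijection.

Suppose it is bounded, and let $\varphi\in L^\infty(\mathbb C)$. By the Hahn–Banach theorem there is $\varphi'\in L^\infty(\mathbb C)$ such that $\int\varphi h_{\lambda s}=\int\varphi'h_s$ for all $s$. Let $F(d)$ and $F'(d)$ be the averages of $\varphi$ and $\varphi'$ over the generalized eigenvalues of the data $d$, and put
$$G(d)=EF\big(\lambda d+\sqrt{1-\lambda^2}\,\boldsymbol\nu\big).$$
Then $EG(s+\boldsymbol\nu)=\int\varphi h_{\lambda s}=EF'(s+\boldsymbol\nu)$ for all $s$. Gaussian convolution is injective on bounded functions, so $G=F'$ almost everywhere.

But $F'$ is invariant under dilations and $G$ is continuous, including at $0$. Hence $G$ is constant. Thus $\int\varphi h_{\lambda s}$ is independent of $s$ for every $\varphi$, contradicting Theorem 3.2. ∎
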